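# The Price of Approximate Projection in Budgeted Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Budgeted kernel learners can discard an example cheaply by projecting it onto its $k$ nearest support vectors. We determine what this shortcut costs for the Gaussian kernel and uniform inputs on $[0,1]^d$, with $d$ and $k$ fixed. We study schemes that either keep each example or project it once on arrival, without consulting the labels. Our lower bounds use the L1 loss, or the Hinge loss with regularization $\lambda>1$. For a deterministic support set placed in advance, the worst-case rate $\mathrm O(1/T)$ is attainable exactly when the budget is $\Omega(T^{1/(2\theta)})$, where $\theta=\theta(d,k)$ solves a lattice point problem. A sublinear budget is then possible only once $k$ reaches $(3\sqrt3/2)^d$, up to polynomial factors. For random and growing support sets the threshold is still $2^{\Theta(d)}$. If the support vectors are training examples, every rule for choosing the $k$ vectors needs $k\ge 2^{\Omega(\sqrt d)}$.

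## 1 Introduction

Stochastic gradient descent (SGD) with suffix averaging minimizes a strongly convex risk at the rate $\mathrm O(1/T)$ [15]. With a kernel, it may store a new support vector at every step. Budgeted SGD [17] limits this growth by removing, projecting or merging support vectors, and pays with an error in the gradient.

Le, Nguyen, Nguyen and Phung [12] recover the rate $\mathrm O(1/T)$ by performing maintenance with probability $\min(\beta/t,1)$. For constant $\beta$ this removes only $\mathrm O(\log T)$ vectors in expectation. A sublinear model requires maintenance at almost every update, so the quality of a single maintenance step becomes decisive.

Exact projection is accurate but expensive. Le et al. therefore propose to project onto the $k$ nearest support vectors only, suggest $k=4$, and report accuracy close to that of exact projection [12, Sec. 6]. It is natural to hope that their guarantee extends to a sublinear model maintained in this way.

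In this paper, we show how far such an extension can go. We use the Gaussian kernel and uniform inputs on $[0,1]^d$. Each example is kept or is projected once on arrival, and these decisions do not depend on the labels.

- For deterministic support sets placed in advance, we find the exact order of the budget needed for the rate $\mathrm O(1/T)$, for every $d$ and $k$ (Thm. 4). For $k=4$ and $d\ge3$ it is $T^{(2d-3)/4}$, which is superlinear as soon as $d\geq4$. Exact projection needs only $\mathrm O(\log^dT)$.
- For random and growing support sets, a sublinear budget needs exponentially many neighbors in $d$, and exponentially many suffice (Thms. 8 and 9).
- When the support vectors are training examples, no other choice of $k$ vectors brings $k$ down to a polynomial in $d$ (Cor. 12).

The lower bounds on the objective use the L1 loss, or the Hinge loss with $\lambda>1$. The algorithm of [12] may also evict an old vector, by a rule that depends on the labels. For that variant we bound the projection error but not the objective (Remark 13).

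## 2 Related Work

*Budget maintenance.* Projection onto the whole support set is used in [11, 14, 17]. Nearest-neighbor projection appears in [18] and, with $k$ neighbors, in [12]. The guarantees of [12, 17] are expressed through the gradient error and do not determine its size for $k$ neighbors. For the Gaussian kernel in fixed dimension, polylogarithmically many centers are known to suffice when all of them are used [5].

*Lower bounds.* Limits on the number of support vectors or kernel evaluations are proved in [6, 7, 8], using orthogonal or block-structured examples. They do not distinguish approximate from exact projection. Our instances are easy for exact projection.

*Local approximation.* Local coordinate coding [21], structured kernel interpolation [20] and nearest-neighbor Gaussian process regression [1] also rely on a few nearby points. Moreno et al. [13] prove an error bound $\mathrm O(B^{-3/d})$ for cubic interpolation on a regular grid, and their sufficient conditions for linear time change character above $d=3$. Bonito et al. [3] bound the error of piecewise Taylor expansions on anisotropic boxes, and our optimal support set uses the same idea. These are upper bounds for particular designs. To our knowledge, a matching lower bound for $k$ nearest neighbors over all placements is new.

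*Sparse dependencies.* Thm. 11 is related to the robust Kruskal rank of tensor products studied by Bhaskara et al. [2], and it uses the same splitting of coordinates into blocks. Our regime is different: the dimension is fixed and the number of points tends to infinity.

## 3 Problem Settings

Let $\Omega=[0,1]^d$ and $K(x,x')=\exp(-\|x-x'\|^2/2)$, with feature map $\Phi:\mathbb R^d\to\mathcal H$. The examples $(x_t,y_t)$ are i.i.d., and $x_t$ is uniform on $\Omega$. We minimize
$$f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\mathbb E\,\ell(\langle \mathbf w,\Phi(x)\rangle,y),$$
where $\ell$ is convex and 1-Lipschitz in its first argument and $f(\mathbf 0)$ is finite. This covers the Hinge, Logistic, L1 and $\varepsilon$-insensitive losses. The minimizer is $\mathbf w^*$.

For a finite set $S\subset\mathbb R^d$, let $\mathcal P_S$ be the orthogonal projection onto $\operatorname{span}\{\Phi(z):z\in S\}$. Throughout, $T$ is even and $B\ge1$. The letters $c,C$ denote positive constants that depend only on $d$ and $k$ and may change from line to line.

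---
**Algorithm 1** SGD with approximate projection.

**Input:** $\lambda$, $k$, and a finite set $Z_1\subset\mathbb R^d$ independent of the data.

Set $\mathbf w_1=\mathbf 0$. For $t=1,\dots,T$:

1. Receive $(x_t,y_t)$ and take $\alpha_t\in\partial\ell(\langle\mathbf w_t,\Phi(x_t)\rangle,y_t)$.
2. Do one of the following.
   - *Keep:* set $\Psi_t=\Phi(x_t)$ and $Z_{t+1}=Z_t\cup\{x_t\}$.
   - *Project:* choose $S_t\subseteq Z_t$ with $|S_t|\le k$, and set $\Psi_t=\mathcal P_{S_t}\Phi(x_t)$ and $Z_{t+1}=Z_t$.
3. Set $\mathbf w_{t+1}=\frac{t-1}t\mathbf w_t-\frac{\alpha_t}{\lambda t}\Psi_t$.

**Output:** $\overline{\mathbf w}_T=\frac2T\sum_{t=T/2+1}^T\mathbf w_t$.

---

A *scheme* specifies $Z_1$ and the decisions in step 2. The decisions may depend on $T$, on $x_1,\dots,x_t$ and on private randomness, but not on the labels. A scheme has *budget* $B$ if $\mathbb E|Z_{T+1}|\le B$. We call it

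- *nearest-neighbor* if $S_t$ consists of the $k$ points of $Z_t$ closest to $x_t$ (all of $Z_t$ if $|Z_t|\le k$);
- *static* if $Z_1$ is deterministic and no example is kept;
- *data-supported* if $Z_1=\emptyset$.

The *residual* is $r_t=\Phi(x_t)-\Psi_t$. The *gap* of a scheme is
$$\mathcal G=\sup\ \mathbb E\left[f(\overline{\mathbf w}_T)-f(\mathbf w^*)\right],$$
where the supremum is over the conditional laws of $y$ given $x$. Our lower bounds on $\mathcal G$ assume:

**(H)** The loss is L1 and $\lambda>0$, or the loss is Hinge and $\lambda>1$.

The upper bounds rest on the following perturbation of the analysis in [15]. All proofs are in the supplementary material.

**Theorem 1.** *If $\mathbb E\|r_t\|^2\le A/t$ for all $t\le T$, then $\mathcal G\le(20+9A)/(\lambda T)$.*

*Remark 2.* Exact projection meets this condition with a budget of $\mathrm O(\log^dT)$. Take $Z_1=\{\delta a:a\in\mathbb N^d,\ |a|<m\}$, where $\mathbb N$ includes $0$ and $|a|=\sum_i a_i$. As $\delta\to0$, the span tends to that of the derivatives of $\Phi$ at $0$ of order below $m$. The limiting squared residual is at most $\sum_{j\ge m}d^j/j!$, so $m=\mathrm O(\log T)$ is enough.

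## 4 Static Support Sets

Let $\xi\in[0,1]^d$ satisfy $\sum_i\xi_i=1$. List the numbers $\langle\xi,a\rangle$, $a\in\mathbb N^d$, in increasing order with multiplicity, and let $\tau_k(\xi)$ be the $(k+1)$-th. It equals $0$ if some $\xi_i=0$. Define
$$\theta=\theta(d,k)=\max_\xi\ \tau_k(\xi).$$
The function $\tau_k$ is continuous, and every maximizer has positive entries.

To interpret $\theta$, consider a box with sides $B^{-\xi_i}$, which has volume $1/B$. The monomial $u^a$ has size $B^{-\langle\xi,a\rangle}$ on this box, and $k$ support vectors can account for the $k$ largest monomials. The next theorem shows that no placement does better than the best box.

**Theorem 3.** *For a finite $Z\subset\mathbb R^d$, let $r_Z(x)$ be the residual of $\Phi(x)$ after projection onto its $k$ nearest neighbors in $Z$. Let $x$ be uniform on $\Omega$.*

*(i) If $|Z|\le B$, then $\mathbb P\left(\|r_Z(x)\|\ge cB^{-\theta}\right)\ge c$.*

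*(ii) Some $Z$ with $|Z|\le B$ satisfies $\mathbb E\|r_Z(x)\|^2\le CB^{-2\theta}$.*

The difficulty in (i) is that $B$ points can produce many more than $B$ neighbor sets. Already for $d=3$ and $k=2$ their number can be quadratic. We show that $\mathrm O(B)$ of them always account for half of the volume.

Large residuals might still cancel in the sum that defines $\mathbf w_t$. For a suitable labeling they do not.

**Theorem 4.** *Assume (H). The infimum of the gap over static nearest-neighbor schemes with budget $B$ satisfies*
$$\frac c\lambda B^{-2\theta}\ \le\ \inf\mathcal G\ \le\ \frac C\lambda\left(\frac1T+B^{-2\theta}\right).$$
*Hence these schemes can attain the rate $\mathrm O(1/T)$ if and only if $B=\Omega(T^{1/(2\theta)})$.*

Write $N_m=\binom{m+d}d$.

**Theorem 5.** *(i) If $k\le d+1$, then $\theta=2/(2d-k+1)$.*

*(ii) Let $m\ge1$ be an integer. If $k\ge N_{m-1}$, then $\theta\ge m/d$. If $k\le N_m/(d+1)$, then $\theta\le m/d$.*

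**Corollary 6.** *Assume (H). Let $k_0(d)$ be the least $k$ for which static nearest-neighbor schemes attain the rate $\mathrm O(1/T)$ with budget $o(T)$. Then*
$$\frac{N_{\lfloor d/2\rfloor}}{d+1}<k_0(d)\le N_{\lfloor d/2\rfloor}.$$
*In particular, $k_0(d)$ equals $(3\sqrt3/2)^d$ up to factors polynomial in $d$.*

| $d$ | $\theta(d,4)$ | Budget for $\mathrm O(1/T)$ with $k=4$ | $k_0(d)$ |
|---|---|---|---|
| 3 | $2/3$ | $T^{3/4}$ | 4 |
| 8 | $2/13$ | $T^{13/4}$ | between 56 and 495 |
| 22 | $2/41$ | $T^{41/4}$ | between $8\cdot10^6$ and $2\cdot10^8$ |

Table 1: Our bounds for uniform inputs, in three of the dimensions that occur in the experiments of [12].

*Remark 7.* The optimal design is not isotropic in general, although the kernel is. For $2\le k\le d$, cubical cells give only $\tau_k=1/d$. Our construction uses cells that are long in $k-1$ directions, with a tight cluster of $k$ support vectors in each.

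## 5 Nonparametric Support Sets

We now let the support set be random and grow with the data. This includes keeping examples according to Bernoulli variables with arbitrary rates. The labeling can no longer be matched to a known support set. However, a projection always loses a component along the projected vector, because $\langle\Phi(x_t),r_t\rangle=\|r_t\|^2$. Randomization cannot average this loss away.

**Theorem 8.** *Assume (H). Every nearest-neighbor scheme with budget $B\le cT$ has $\mathcal G\ge cB^{-4\theta}/\lambda$.*

With enough neighbors, it suffices to store training examples on a fixed schedule.

**Theorem 9.** *Let $m>d/2$ be an integer, let $\nu=d/(2m)$, and let $k\ge m(N_{m-1}+3)$. Consider the data-supported nearest-neighbor scheme that keeps $x_t$ exactly when $\lceil t^\nu\rceil>\lceil(t-1)^\nu\rceil$. It has budget $\lceil T^\nu\rceil$ and gap $\mathcal G\le C/(\lambda T)$.*

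*Remark 10.* Under (H), Thm. 8 shows that the rate $\mathrm O(1/T)$ with budget $o(T)$ requires $\theta>1/4$. By Thm. 5, this requires
$$k>\frac{N_{\lfloor d/4\rfloor}}{d+1}=\left(5^{5/4}/4+o(1)\right)^d.$$
Thm. 9 with $m=\lfloor d/2\rfloor+1$ shows that $k=(3\sqrt3/2+o(1))^d$ suffices. The threshold over all nearest-neighbor schemes therefore lies between $1.86^d$ and $2.6^d$ for large $d$.

## 6 Other Budget Maintenance Strategies

The nearest neighbors need not be the best $k$ vectors to project on. The next theorem limits every choice among the training examples at once.

**Theorem 11.** *Let $L=\lceil\log_2(k+1)\rceil$ and $s=\lfloor d/L\rfloor$. Assume $s\ge5L$, and put $\zeta=5L/s$. With probability at least $1-C/T$, every $b\in\mathbb R^T$ with at most $k+1$ nonzero entries satisfies*
$$\Big\|\sum_{i=1}^Tb_i\Phi(x_i)\Big\|\ge c\,T^{-\zeta}\,\|b\|_\infty .$$

**Corollary 12.** *Assume (H) and the conditions of Thm. 11. For $T\ge C$, every data-supported scheme with budget at most $T/8$ has $\mathcal G\ge cT^{-4\zeta}/\lambda$. Consequently, for any $d$ and $k$, data-supported schemes with this budget can attain the rate $\mathrm O(1/T)$ under (H) only if $k>2^{\sqrt{d/21}-1}$.*

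*Remark 13.* Thm. 11 concerns the sample alone, so it applies to the algorithm of [12] as written. On its event, every support vector that is projected onto $k$ others loses a component of relative norm at least $cT^{-\zeta}$, where $\zeta=\mathrm O(\log^2(k+1)/d)$. This holds for any eviction rule. Likewise, Thm. 3(i) applies to each new example against the current support set, however that set was built. We do not exclude that label-dependent decisions or repeated projections make these residuals cancel.

## 7 Conclusion

For the Gaussian kernel, uniform inputs and the schemes of Sec. 3, approximate projection turns a polylogarithmic budget into a polynomial one. With nearest neighbors, the budget can be sublinear only if $k$ is exponential in the dimension, and for static support sets we have found its exact order. Two gaps remain. The exact base of the threshold for growing support sets is open, and so is whether $2^{\Omega(\sqrt d)}$ in Cor. 12 can be raised to $2^{\Omega(d)}$.

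# Supplementary Material

## A Tools

The functions $\phi_a(x)=x^ae^{-\|x\|^2/2}/\sqrt{a!}$, $a\in\mathbb N^d$, form an orthonormal basis of $\mathcal H$ [16]. Let $\Pi$ be the orthogonal projection onto $U=\operatorname{span}\{\phi_a:|a|\le k\}$. Differentiating the kernel gives
$$\|\partial^a\Phi(z)\|^2=\prod_i(2a_i-1)!!\le2^{|a|}a!.\tag{1}$$
In particular, the Taylor series of $\Phi$ converges absolutely in $\mathcal H$.

We use three facts about a convex body $V\subset\mathbb R^d$.

- **John [10].** $V$ contains an ellipsoid of volume at least $d^{-d}\operatorname{vol}V$.
- **Grünbaum [9].** A half-space that contains the centroid of $V$ contains at least a fraction $1/e$ of its volume.
- **Remez inequality [4].** If $p$ is a polynomial of degree at most $n$ and $E\subseteq V$ has positive volume, then $\sup_V|p|\le(4d\operatorname{vol}V/\operatorname{vol}E)^n\sup_E|p|$.

Unrolling Alg. 1 gives
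$$\mathbf w_t=-\frac1{\lambda(t-1)}\sum_{i<t}\alpha_i\Psi_i\qquad(t\ge2).\tag{2}$$
Hence $\|\mathbf w_t\|\le1/\lambda$. The optimality condition gives $\|\mathbf w^*\|\le1/\lambda$.

## B Proof of Theorem 1

Let $D_t=\mathbb E\|\mathbf w_t-\mathbf w^*\|^2$ and $G_t=\mathbb Ef(\mathbf w_t)-f(\mathbf w^*)$. The update is $\mathbf w_{t+1}=\mathbf w_t-g_t/(\lambda t)$, where
$$g_t=\big(\lambda\mathbf w_t+\alpha_t\Phi(x_t)\big)-\alpha_tr_t,\qquad\|g_t\|\le2.$$
Given the past, the term in parentheses has mean in $\partial f(\mathbf w_t)$. Strong convexity and Cauchy–Schwarz give
$$D_{t+1}\le D_t-\frac2{\lambda t}\Big(G_t+\frac\lambda2D_t\Big)+\frac2{\lambda t}\sqrt{\frac{AD_t}t}+\frac4{\lambda^2t^2}.\tag{3}$$

First use $G_t\ge\lambda D_t/2$ and $2\sqrt{AD_t/t}\le\lambda D_t/2+2A/(\lambda t)$. With $Q=(8+4A)/\lambda^2$, we get
$$D_{t+1}\le\Big(1-\frac3{2t}\Big)D_t+\frac Q{2t^2}.$$
Since $D_1,D_2\le4/\lambda^2$, induction yields $D_t\le Q/t$.

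Next use $2\sqrt{AD_t/t}\le\lambda D_t+A/(\lambda t)$ in Eq. (3). This gives
$$G_t\le\frac{\lambda t}2(D_t-D_{t+1})+\frac{A+4}{2\lambda t}.$$
With $n=T/2$, we have
$$\sum_{t=n+1}^Tt(D_t-D_{t+1})\le nD_{n+1}+\sum_{t=n+1}^TD_t\le2Q.$$
Thus $\sum_{t=n+1}^TG_t\le(10+4.5A)/\lambda$. Divide by $n$ and use the convexity of $f$. ∎

## C Proof of Theorem 3

For a $k$-subset $S\subseteq Z$, its *cell* is the set of $x\in\Omega$ that are strictly closer to every point of $S$ than to every point of $Z\setminus S$. The cells are convex and disjoint, and they cover $\Omega$ up to a null set.

**Lemma 14.** *If $k<|Z|\le B$, then some family of at most $CB$ cells has total volume at least $1/2$.*

*Proof.* For $u,z\in Z$, let $H_{z,u}=\{x:\|x-z\|<\|x-u\|\}$. The *$u$-depth* of $x$ is the number of $z$ with $x\in H_{z,u}$. Let $V_u$ be the convex hull of the points of $\Omega$ with $u$-depth at most $k-1$. Put $n=(d+1)k$.

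By Carathéodory's theorem, each point of $V_u$ is a convex combination of $d+1$ points of depth at most $k-1$. A half-space that contains the combination contains one of these points. So every point of $V_u$ has $u$-depth less than $n$. This has two consequences:
$$\sum_z\operatorname{vol}(H_{z,u}\cap V_u)\le n\operatorname{vol}V_u,\qquad\sum_u\operatorname{vol}V_u\le n.\tag{4}$$
The second holds because almost every $x$ has distinct distances to the points of $Z$, and so has $u$-depth less than $n$ for at most $n$ choices of $u$.

Ignore the sets $V_u$ of volume zero. Let $g_u$ be the centroid of $V_u$, let $\delta=1/(2dn)$, and let $V_u'=(1-\delta)V_u+\delta g_u$. By Eq. (4), the shells $V_u\setminus V_u'$ have total volume at most $d\delta n=1/2$.

Call $z$ *relevant for $u$* if $H_{z,u}$ meets $V_u'$. In that case $H_{z,u}$ contains a point $(1-\delta)y+\delta g_u$ with $y\in V_u$. This point is the centroid of the body $(1-\delta)y+\delta V_u\subseteq V_u$. By Grünbaum's inequality,
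$$\operatorname{vol}(H_{z,u}\cap V_u)\ge\delta^d\operatorname{vol}(V_u)/e.$$
By Eq. (4), at most $en\delta^{-d}$ points are relevant for $u$.

For almost every $x\in\Omega$ outside the shells, let $u$ be its $k$-th nearest neighbor. Then $x\in V_u'$, so its $k-1$ nearer neighbors are all relevant for $u$. These points $x$ therefore have at most $B(en\delta^{-d})^{k-1}$ different neighbor sets. ∎

**Lemma 15.** *Let $V\subseteq\Omega$ be convex with volume $v>0$, and let $S\subset\mathbb R^d$ have at most $k$ points. Then $\|\Pi(\Phi(x)-\mathcal P_S\Phi(x))\|\ge cv^\theta$ on a subset of $V$ of volume at least $cv$.*

*Proof.* By John's theorem, $V$ contains a rectangular box, possibly rotated, with sides $h_i<1$ and volume $h=\prod_ih_i\ge cv$. Choose orthonormal affine coordinates $u=u(x)$ in which the box is $\prod_i[0,h_i]$. Write $h_i=h^{\xi_i}$, so that $\xi_i>0$ and $\sum_i\xi_i=1$.

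Let $\Lambda$ consist of $k+1$ indices $a$ with the smallest values of $\langle\xi,a\rangle$. This set is closed under decreasing a coordinate, so $|a|\le k$ on $\Lambda$. By the definition of $\theta$,
$$\prod_ih_i^{a_i}\ge h^\theta\qquad(a\in\Lambda).$$

Since $|\Lambda|>|S|$, some polynomial $p(x)=\sum_{a\in\Lambda}b_au(x)^a$ with $\max_a|b_a|=1$ vanishes on $S$. When the box is rescaled to the unit cube, $p$ has a coefficient of absolute value at least $h^\theta$. By equivalence of norms, the supremum of $|p|$ on the box is at least $ch^\theta$. By the Remez inequality, $|p|\ge ch^\theta$ on at least half of the box.

The origin of the coordinates $u$ lies in $\Omega$, so $p$ has bounded coefficients as a polynomial in $x$. Hence $F(x)=p(x)e^{-\|x\|^2/2}$ lies in $U$ and has norm at most $C$. It is orthogonal to $\Phi(z)$ for each $z\in S$. Therefore, on $\Omega$,
$$e^{-d/2}|p(x)|\le|F(x)|=|\langle F,\Phi(x)-\mathcal P_S\Phi(x)\rangle|\le C\|\Pi(\Phi(x)-\mathcal P_S\Phi(x))\|.\qquad∎$$

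*Proof of (i).* If $|Z|\le k$, apply Lemma 15 with $V=\Omega$. Otherwise, take the $J\le CB$ cells of Lemma 14. Those of volume at least $1/(4J)$ have total volume at least $1/4$. Apply Lemma 15 to each of them. In both cases we obtain the slightly stronger statement
$$\mathbb P\left(\|\Pi r_Z(x)\|\ge cB^{-\theta}\right)\ge c.\tag{5}$$

*Proof of (ii).* Since $\|r_Z\|\le1$, we may assume $B\ge k$. Let $\xi$ maximize $\tau_k$. Let $\Lambda$ now consist of $k$ indices with the smallest values of $\langle\xi,a\rangle$. It is closed under decreasing a coordinate, and $\langle\xi,a\rangle\ge\theta$ outside it.

Divide the $i$-th side of $\Omega$ into $\lfloor(B/k)^{\xi_i}\rfloor$ equal parts. This gives at most $B/k$ boxes, with half-sides at most $(B/k)^{-\xi_i}$. Let $Z_\delta$ consist of the points $z+\delta a$, where $z$ is a box center and $a\in\Lambda$.

Fix $x$ in the interior of the box with center $z$. For small $\delta$, its $k$ nearest neighbors are $z+\delta\Lambda$. The span of their features contains the forward difference quotients of $\Phi$ at $z$ of all orders $a\in\Lambda$. These converge to $\partial^a\Phi(z)$. By Taylor expansion and Eq. (1),
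$$\limsup_{\delta\to0}\|r_{Z_\delta}(x)\|\le\sum_{a\notin\Lambda}|(x-z)^a|\frac{\|\partial^a\Phi(z)\|}{a!}\le(B/k)^{-\theta}\sum_a\frac{2^{|a|/2}}{\sqrt{a!}}\le CB^{-\theta}.$$
The residuals are bounded by $1$, so the reverse Fatou lemma gives (ii) for small $\delta$. ∎

## D Proofs of Theorems 4 and 8

Define
$$\omega_i=\frac2T\sum_{t=\max(i,T/2)+1}^T\frac1{t-1}\qquad(1\le i<T).$$
Then $\sum_i\omega_i=1$ and $\omega_i\le2/T$. The law of $(x_i,r_i)$ does not depend on the labels, so neither does the *mean residual*
$$R(x)=\sum_i\omega_i\,\mathbb E[r_i\mid x_i=x].$$

**Lemma 16.** *Under (H), every scheme satisfies*
$$\mathcal G\ge\frac c\lambda\big(\mathbb E\|\Pi R(x)\|\big)^2\qquad\text{and}\qquad\mathcal G\ge\frac c\lambda\Big(\sum_i\omega_i\mathbb E\|r_i\|^2\Big)^2.$$

*Proof.* Let $\chi:\Omega\to\{\pm1\}$ be measurable. Use the labels $y=\chi(x)$ for the Hinge loss and $y=2\chi(x)/\lambda$ for the L1 loss. On a neighborhood of the ball $\|\mathbf w\|\le1/\lambda$, the loss equals a constant minus $\chi(x)\langle\mathbf w,\Phi(x)\rangle$. Hence $\alpha_t=-\chi(x_t)$ and $\mathbf w^*=\mathbb E[\chi(x)\Phi(x)]/\lambda$. On this ball,
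$$f(\mathbf w)-f(\mathbf w^*)=\frac\lambda2\|\mathbf w-\mathbf w^*\|^2.$$

By Eq. (2), $\overline{\mathbf w}_T=\lambda^{-1}\sum_i\omega_i\chi(x_i)\Psi_i$. So $\mathbb E\overline{\mathbf w}_T-\mathbf w^*=-\mathbb E[\chi(x)R(x)]/\lambda$. Choose $\chi=\operatorname{sign}\langle\phi_a,R\rangle$ and apply Jensen's inequality. Taking the supremum over $a$ gives
$$\mathcal G\ge\frac{\Gamma^2}{2\lambda},\qquad\Gamma=\sup_a\mathbb E|\langle\phi_a,R(x)\rangle|.$$

The first claim follows from $\mathbb E\|\Pi R\|\le\Gamma\dim U$. For the second, use $\langle\Phi(x_i),r_i\rangle=\|r_i\|^2$ and $|\phi_a|\le(a!)^{-1/2}$ on $\Omega$:
$$\sum_i\omega_i\mathbb E\|r_i\|^2=\mathbb E\langle\Phi(x),R(x)\rangle=\sum_a\mathbb E\big[\phi_a(x)\langle\phi_a,R(x)\rangle\big]\le\Gamma\sum_a(a!)^{-1/2}\le C\Gamma.\qquad∎$$

*Proof of Theorem 4.* A static nearest-neighbor scheme has $R=r_{Z_1}$ almost everywhere. The lower bound follows from Eq. (5) and the first claim of Lemma 16. The upper bound follows from Thm. 3(ii) and Thm. 1 with $A=CTB^{-2\theta}$. ∎

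*Proof of Theorem 8.* By Markov's inequality, $|Z_i|\le2B$ with probability at least $1/2$. The point $x_i$ is independent of $Z_i$. So Thm. 3(i) gives
$$\mathbb P\left(\|r_{Z_i}(x_i)\|\ge cB^{-\theta}\right)\ge c_0$$
for a constant $c_0>0$. We have $r_i=r_{Z_i}(x_i)$ unless $x_i$ is kept, and
$$\sum_i\omega_i\,\mathbb P(x_i\text{ is kept})\le2B/T.\tag{6}$$
If $B\le c_0T/4$, it follows that $\sum_i\omega_i\mathbb E\|r_i\|^2\ge cB^{-2\theta}$. Apply the second claim of Lemma 16. ∎

## E Proofs of Theorem 5 and Corollary 6

Let $\xi$ be a maximizer. At most $k$ indices $a$, including $a=0$, satisfy $\langle\xi,a\rangle<\theta$.

(i) Let $n_i$ be the number of positive integers $n$ with $n\xi_i<\theta$. Then $\sum_in_i\le k-1$, and
$$\xi_i\ge\frac\theta{n_i+1}\ge\theta\Big(1-\frac{n_i}2\Big).$$
Summing over $i$ gives $1\ge\theta(d-(k-1)/2)$. For the converse, take $\xi$ proportional to the vector with $k-1$ entries $1/2$ and all other entries $1$. Exactly $k$ indices then have weight below $2/(2d-k+1)$.

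(ii) For $\xi=(1/d,\dots,1/d)$, exactly $N_{m-1}$ indices have weight below $m/d$. This proves the first claim.

For the second, take a maximizer $\xi$ and draw $a$ uniformly from $\{|a|\le m\}$. The numbers $a_1,\dots,a_d,m-|a|$ are exchangeable, so $\mathbb E\langle\xi,a\rangle=m/(d+1)$. Also, $\langle\xi,a\rangle\ge\theta$ with probability at least $1-k/N_m\ge d/(d+1)$. Hence $\theta\le m/d$. ∎

By Thm. 4, a budget $o(T)$ is possible exactly when $\theta>1/2$. Part (ii) with $m=\lfloor d/2\rfloor+1$ gives the upper bound in Cor. 6. With $m=\lfloor d/2\rfloor$ it gives the lower bound, which is trivial for $d=1$. The asymptotic form follows from Stirling's formula. ∎

## F Proof of Theorem 9

The set $Z_t$ consists of $n=\lceil(t-1)^\nu\rceil$ independent uniform points, independent of $x=x_t$. We show that $\mathbb E\|r_{Z_t}(x)\|^2\le Cn^{-2m/d}$ when $n>k$. Only a bounded number of steps have $n\le k$, so this gives $\mathbb E\|r_t\|^2\le C/t$ for all $t$, and Thm. 1 applies. We use the standard method of local polynomial reproduction [19].

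Let $\rho$ be the distance from $x$ to its $(k+1)$-th nearest neighbor. Let $V$ be the part of $\Omega$ within distance $\rho$ of $x$. Since $V\supseteq x+(\rho/\sqrt d)(\Omega-x)$, we have $\operatorname{vol}V\ge c\rho^d$. The variable $\operatorname{vol}V$ has the law $\mathrm{Beta}(k+1,n-k)$. Hence $\mathbb E\rho^{2m}\le Cn^{-2m/d}$.

Condition on $x$ and $\rho$. The $k$ nearest neighbors $z_i$, in random order, are independent and uniform on $V$. The points $u_i=(z_i-x)/\rho$ lie in the unit ball and have density at most $C$. Define
$$\sigma=\min_p\max_{i\le k}|p(u_i)|,$$
where $p$ ranges over polynomials of degree below $m$ whose coefficient vector has norm $1$.

For each such $p$ and each $\delta\in(0,1]$, the Remez inequality gives $\mathbb P(|p(u_i)|\le C\delta)\le C\delta^{1/m}$. A union bound over a $\delta$-net of the coefficient sphere gives
$$\mathbb P(\sigma\le\delta)\le C\delta^{k/m-N_{m-1}}\le C\delta^3.$$
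So $\mathbb E[\sigma^{-2}\mid x,\rho]\le C$.

Every polynomial of degree below $m$ satisfies $|p(0)|\le\sigma^{-1}\max_i|p(u_i)|$. By duality, there are weights $b_i$ with $\sum_i|b_i|\le1/\sigma$ and $\sum_ib_ip(u_i)=p(0)$ for all such $p$. Taylor expansion of $\Phi$ at $x$ gives
$$\|r_{Z_t}(x)\|\le\Big\|\Phi(x)-\sum_ib_i\Phi(z_i)\Big\|\le C\rho^m/\sigma.$$
Square and take expectations. ∎

## G Proofs of Theorem 11 and Corollary 12

*Proof of Theorem 11.* Take $L$ disjoint blocks of $s$ coordinates, and let $x^{(j)}\in[0,1]^s$ be the $j$-th block of $x$. Define
$$v_0(x)=1,\qquad v_j(x)=v_{j-1}(x)\otimes(1,x^{(j)}).$$
Then $1\le\|v_j(x)\|\le C$. Let $\varepsilon_j=\kappa^jT^{-5j/s}$, where $\kappa\in(0,1)$ is a small constant fixed below. Let $E_j$ be the event that
$$\Big\|\sum_ib_iv_j(x_i)\Big\|\ge\varepsilon_j\|b\|_\infty\quad\text{for all $b$ with at most $2^j$ nonzero entries.}$$
The event $E_0$ always holds. We prove that $\mathbb P(E_{j-1}\setminus E_j)\le C/T$ for $1\le j\le L$.

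Condition on the first $j-1$ blocks of all examples, and suppose that $E_{j-1}$ holds. Suppose that $b$ violates $E_j$. Normalize it so that $\|b\|_\infty=|b_{i_0}|=1$. Let $I$ be its support and $n=|I|$. Then $2\le n\le2^j$, since $\|v_j\|\geq1$.

Let $M(b)$ be the matrix with columns $b_iv_{j-1}(x_i)$, $i\in I$. For $l\le s$, let $u_l\in[0,1]^I$ list the $l$-th coordinates of the blocks $x_i^{(j)}$. The violation implies
$$\|M(b)\mathbf 1\|<\varepsilon_j,\qquad\|M(b)u_l\|<\varepsilon_j\quad(l\le s).\tag{7}$$
Put $q=\lceil n/2\rceil$ and $\tau=\kappa\varepsilon_{j-1}$, so that $\varepsilon_j=\tau T^{-5/s}\le\tau$.

*Step 1: $M(b)$ has at least $q$ singular values that are at least $\tau$.* Otherwise some $M'$ of rank at most $q-1$ satisfies $\|M(b)-M'\|<\tau$ in operator norm. Among the columns of $M'$ other than $i_0$, choose a basis of their span with maximal volume. By Cramer's rule, each of these columns is a combination of the basis with coefficients in $[-1,1]$.

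So there is a vector $g\in\mathbb R^I$ with at most $q$ nonzero entries such that
$$g_{i_0}=1,\qquad\|g\|_\infty\le n,\qquad M'g=M'\mathbf 1.$$
By Eq. (7),
$$\|M(b)g\|\le\varepsilon_j+\tau\|g-\mathbf 1\|\le(1+2n^{3/2})\,\kappa\,\varepsilon_{j-1}.$$
Choose $\kappa$ so that the right side is below $\varepsilon_{j-1}$ for all $n\le2^L$. The vector $(g_ib_i)_i$ has at most $q\le2^{j-1}$ nonzero entries and maximum norm at least $1$. This contradicts $E_{j-1}$.

*Step 2: union bound.* Round $b$ to a point $\tilde b$ of a fixed grid of mesh $c\varepsilon_j$ in $[-1,1]^I$, so that $\|M(\tilde b)-M(b)\|\le\varepsilon_j/2$. Then $M(\tilde b)$ has $q$ singular values that are at least $\tau/2$, and $\|M(\tilde b)u_l\|\le C\varepsilon_j$ for all $l$.

Fix a pair $(I,\tilde b)$ for which $M(\tilde b)$ has this singular value property. The matrix is determined by the conditioning, and the $u_l$ are independent and uniform on $[0,1]^I$. The inequality $\|M(\tilde b)u_l\|\le C\varepsilon_j$ confines $q$ orthonormal coordinates of $u_l$ to intervals of length $C\varepsilon_j/\tau$. So it holds for all $l\le s$ with probability at most
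$$C(\varepsilon_j/\tau)^{qs}=CT^{-5q}\le CT^{-5n/2}.$$

Since $5j/s\le1$, there are at most $T^n(C/\varepsilon_j)^n\le CT^{2n}$ pairs $(I,\tilde b)$ with $|I|=n$. Summing $CT^{-n/2}$ over $2\le n\le2^j$ gives $\mathbb P(E_{j-1}\setminus E_j)\le C/T$.

*Step 3: return to the kernel.* We have shown that $\mathbb P(E_L)\ge1-C/T$. The entries of $e^{-\|x\|^2/2}v_L(x)$ are distinct basis functions $\phi_a(x)$ with $a\in\{0,1\}^d$. On $E_L$, every $b$ with at most $k+1\le2^L$ nonzero entries therefore satisfies
$$\Big\|\sum_ib_i\Phi(x_i)\Big\|\ge\Big\|\sum_ib_ie^{-\|x_i\|^2/2}v_L(x_i)\Big\|\ge e^{-d/2}\kappa^LT^{-\zeta}\|b\|_\infty.\qquad∎$$

*Proof of Corollary 12.* In a data-supported scheme, the residual of a projected example $x_i$ is a combination of at most $k+1$ sample features, with coefficient $1$ on $\Phi(x_i)$. On the event of Thm. 11, its norm is at least $cT^{-\zeta}$. Eq. (6) holds for every scheme, so for large $T$,
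$$\sum_i\omega_i\mathbb E\|r_i\|^2\ge cT^{-2\zeta}\Big(1-\frac CT-\frac14\Big)\ge cT^{-2\zeta}.$$
Lemma 16 gives $\mathcal G\ge cT^{-4\zeta}/\lambda$.

If $d\ge21L^2$, then $s\ge21L$ and $4\zeta\le20/21$, so the rate $\mathrm O(1/T)$ is impossible. That rate therefore requires $L>\sqrt{d/21}$. Finally, $k\ge2^{L-1}$ by the definition of $L$. ∎
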